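# How Much to Give? The Subsidy That Stops a Rational System from Withholding Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

Recourse recommendations can be shared and then faked, so a rational system may withhold them. Chen, Estornell, Vorobeychik and Liu (2025) proposed subsidies as a remedy and analyzed them with the revealed recommendations held fixed. We determine what a subsidy guarantees when the system re-optimizes. Suppose a third party pays a fraction $\alpha$ of recourse costs, and each agent is exposed to at most $\Delta$ tempting leaks in expectation. For weighted $\ell_q$ manipulation costs with $1\le q\le2$, the best recourse rate that can be guaranteed is $\Delta^{-\rho}$ up to logarithmic factors, where
$$\rho=\min\Big\{1,\ \frac{(1-\alpha)^q}{1-(1-\alpha)^q}\Big\}.$$
An unsubsidized lottery already attains exponent $1$. For general norms we prove a dichotomy: some partial subsidy improves on that exponent if and only if the norm embeds coarsely into Hilbert space. In particular, no partial subsidy does so for $q>2$. These results locate the subsidy below which a utility-maximizing system may withhold recourse from everyone.

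## 1 INTRODUCTION

A rejected loan applicant who receives *recourse* learns of a profile that would be approved (Ustun et al., 2019). If she posts it online, other applicants can misreport their features to match it. The lender gains from her improvement and loses from their imitation. Chen et al. (2025) modeled this conflict, argued that it leads systems to withhold recourse, and proposed that a third party subsidize honest improvement.

Their theorems show that subsidies help *for a given set of revealed profiles*. But the purpose of a subsidy is to change what the system chooses to reveal. They also leave open how its expense should be weighed against the system's utility. Both issues call for a bound on how much recourse a given subsidy buys from a system that responds optimally. We give matching worst-case bounds, up to logarithmic factors.

**High-Level Overview of the Model.** Each agent would follow her recommendation if nobody shared anything. The system chooses whom to serve, and each recommendation leaks with probability $p$. A leak *tempts* an agent if faking it costs no more than her own subsidized recourse. The *exposure* $\Delta$ bounds the expected number of tempting leaks an agent would see if everyone were served. Serving a random $1/(2\Delta)$ fraction of agents always gives a recourse rate of order $1/\Delta$. We ask when a subsidy lets the system beat this lottery.

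**Main Results.** For weighted $\ell_q$ costs we find the exact exponent $\rho$ of the worst-case rate $\Delta^{-\rho}$, for every $q$, $\alpha$ and $p$ (Theorem 3).

| Manipulation cost | Lottery has the optimal exponent for | Exponent at larger $\alpha$ |
|---|---|---|
| $\ell_1$ | $\alpha\le 1/2$ | $(1-\alpha)/\alpha$ |
| $\ell_2$ | $\alpha\le 1-1/\sqrt2\approx0.293$ | $(1-\alpha)^2/(2\alpha-\alpha^2)$ |
| $\ell_q$, $q>2$ | every $\alpha<1$ | not applicable |

For example, a 50% subsidy under Euclidean costs raises the guarantee from about $\Delta^{-1}$ to about $\Delta^{-1/3}$. The guarantee holds for each agent individually, in every dimension and at every population size.

The jump at $q=2$ is a case of a general law (Theorem 4). For every norm, either the exponent is $O(1-\alpha)$ or it equals $1$ for all $\alpha<1$. Coarse embeddability into Hilbert space decides which. Corollary 5 converts the exponents into a critical subsidy for a utility-maximizing system.

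## 2 RELATED WORKS

**Recourse and Strategic Classification.** The model is that of Chen et al. (2025), with agents who best respond as in Hardt et al. (2016). Tsirtsis and Gomez-Rodriguez (2020) select explanations to maximize a decision maker's utility. Ahmadi et al. (2022) select acceptance criteria for agents who can game or improve. Bechavod et al. (2022) and Blum et al. (2026) study agents who learn from their peers. To our knowledge, no earlier work gives tight bounds on attainable recourse as a function of the subsidy.

**Subsidies and Audits.** Hu et al. (2019) study subsidies in strategic classification. Estornell et al. (2023) and Ebrahimi and Franceschetti (2026) study audits. Our policies need no verification.

**Graph Coloring and Random Zero Sets.** Our policy serves agents in random parallel slabs, a standard random zero set (see Chang et al., 2024). The guarantees of Chang et al. depend on the growth of surrounding balls, whereas ours depend only on the tempting profiles. Our analysis adapts the Gaussian rounding of Karger et al. (1998). When each agent and her recourse are antipodal unit vectors, our Euclidean exponent is their coloring exponent, which Feige et al. (2004) showed to be tight. Our hard instances for $q\le 2$ follow the sample-and-sparsify plan of Feige et al. They use reverse hypercontractivity, as in work on Frankl–Rödl graphs (Kauers et al., 2014). Here the conflict graph must in addition consist of *all* sufficiently close pairs.

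**Coarse Embeddings.** The duality between Hilbert embeddings and Poincaré inequalities appears in Tessera (2009), Ostrovskii (2009) and Andoni et al. (2015). The last paper characterizes sketchable norms. It also upgrades threshold maps to Hölder maps, a form of the self-improvement that reappears in Appendix C. Mukherjee and Recke (2024) characterize embeddability through percolation. Johnson and Randrianarivony (2006) proved that $\ell_q$ does not embed for $q>2$, and our torus example comes from Mendel and Naor (2008). The main new step is Lemma 4, which turns any failure of embeddability into a population where the lottery is essentially optimal. It smooths by a resolvent, a device familiar from Ball (1992).

## 3 PRELIMINARIES

A fixed classifier rejects $n$ agents with features $x_1,\dots,x_n$. The letters $c,C$ denote positive absolute constants.

**Recourse.** Agent $i$ has an optimal actionable recourse $z_i$, of cost $r_i=c_R(x_i,z_i)>0$. Under a subsidy $\alpha\in[0,1)$ she pays $(1-\alpha)r_i$.

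**Manipulation.** Misreporting $x$ as $z$ costs $c_M(x,z)=\|W(x-z)\|_X$, where $W$ is a linear map into a normed space $X$. This includes the weighted Euclidean costs of Chen et al. We absorb $W$ and treat $x_i,z_i$ as points of $X$. The space $\ell_q$ is infinite-dimensional, so it covers any number of features. We assume
$$r_i<\min\{1,\ \|x_i-z_i\|\}.\tag{1}$$
Approval is worth $1$, so (1) says that recourse works when nothing is shared. If only $r_i<\min\{1,\kappa\|x_i-z_i\|\}$ is known, our rates apply with $\kappa(1-\alpha)$ in place of $1-\alpha$, provided this number is below $1$.

**Feature Disclosure.** Each recommendation that is issued leaks independently with probability $p\in(0,1]$. Agent $i$ sees the leaks of a set $O_i\subseteq[n]$. Chen et al. study the *public forum*, where $O_i=[n]$.

**Coarse Embeddings.** The space $X$ *embeds coarsely into Hilbert space* if some Hilbert-valued map $\psi$ satisfies
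$$\omega_-(\|u-v\|)\le\|\psi(u)-\psi(v)\|\le\omega_+(\|u-v\|)\qquad(u,v\in X),$$
where $\omega_\pm:[0,\infty)\to[0,\infty)$ are nondecreasing and $\omega_-$ is unbounded.

## 4 INTERACTION BETWEEN AGENTS AND THE SYSTEM

**A Motivating Example.** *An agency pays part of the cost of the credit-building plans that a bank recommends. Applicants compare plans online. The bank decides who receives a plan after seeing the agency's offer. The agency wants an offer that will work whatever the applicant pool turns out to be.*

**Agents.** The recommendations that tempt agent $i$ are
$$N_i=\{j\in O_i:\ \|x_i-z_j\|\le(1-\alpha)r_i\}.$$
By (1), $i\notin N_i$. A served agent takes recourse unless a recommendation in $N_i$ leaks. An agent who does not take recourse manipulates if she sees a profile that costs less than $1$ to fake. If the system serves $S\subseteq[n]$, the expected recourse rate is
$$\mathrm{rec}(S)=\frac1n\sum_{i\in S}(1-p)^{|S\cap N_i|}.$$
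Write $\mathrm{manip}(S)$ for the expected fraction who manipulate.

**System.** The system gains $g_R>0$ from each recourse taken and loses $g_M>0$ from each manipulation. This is the true-positive-minus-false-positive objective of Chen et al., with gains and losses common to all agents. It chooses $S$ to maximize
$$U(S)=g_R\,\mathrm{rec}(S)-g_M\,\mathrm{manip}(S).$$
Its *loss share* is $\theta=g_M/(g_R+g_M)$.

**Definition 1** (Exposure). Let $\Delta\ge2$. An instance has *exposure at most $\Delta$* if $p|N_i|\le\Delta$ for all $i$. It has *limited attention* if moreover $p|O_i|\le\Delta$ for all $i$.

In a public forum, $\Delta$ measures the temptation that remains after the subsidy. Under limited attention, $\Delta$ bounds how many posts an agent reads, and does not depend on the subsidy. Our rates are the same in both settings.

**Definition 2** (Guaranteed Recourse Rate). An instance is *admissible* if it satisfies (1), has exposure at most $\Delta$, and has $\max_i r_i\le2\min_i r_i$. For fixed $p$, let
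$$H_X(\alpha,\Delta)=\inf_{\text{admissible instances in }X}\ \max_S\ \mathrm{rec}(S).$$

If the costs span $m$ factor-two brackets, the system can serve within one bracket chosen at random. This divides our lower bounds on the rate by $m$.

## 5 SYSTEM UTILITY

The quantity $H_X$ governs what a rational system does. Indeed,
$$(g_R+g_M)(\mathrm{rec}(S)-\theta)\le U(S)\le(g_R+g_M)\,\mathrm{rec}(S),$$
so on an admissible instance every utility maximizer $S^*$ satisfies
$$\mathrm{rec}(S^*)\ge H_X(\alpha,\Delta)-\theta.\tag{2}$$

The link becomes exact in a variant where an already approved profile $z_+$ is public and $r_i<\|x_i-z_+\|<1$ for all $i$. Then $\mathrm{rec}$ is unchanged, everyone else manipulates, and $U=(g_R+g_M)(\mathrm{rec}-\theta)$. Such a profile can be added to any instance after rescaling. In this variant $H_X$ is therefore the worst-case *equilibrium* recourse rate for every $\theta$.

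The lottery serves each agent independently with probability $1/(2\Delta)$. A union bound gives
$$H_X(\alpha,\Delta)\ge 1/(4\Delta).\tag{3}$$
To do better, the system can exploit the fact that a profile which tempts a subsidized agent is much closer to her than her own target is.

**Theorem 1** (Slab Policy). *Consider an instance of exposure at most $\Delta$. Suppose there are Euclidean vectors $\hat x_i,\hat z_i$ and numbers $L_i\in[1,2]$ and $0<\mu\le1/\sqrt2$ such that*
$$\|\hat x_i-\hat z_i\|\ge L_i,\qquad \|\hat x_i-\hat z_j\|\le\mu L_i\quad(j\in N_i).$$
*Put $\rho=\mu^2/(1-\mu^2)$ and $K=1+\sqrt{2\rho\ln(4\Delta)}$. Draw a standard Gaussian vector $G$ and an independent uniform $V\in[0,20K)$, and serve*
$$S=\Big\{j:\ (\langle G,\hat z_j\rangle+V)\bmod 20K\ \in\ [0,\tfrac1{4K})\Big\}.$$
*Then every agent takes recourse with probability at least $c\,\Delta^{-\rho}(1+\rho\ln\Delta)^{-3/2}$.*

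All agents are served with the same probability, and the guarantee holds within every demographic group. For Euclidean costs, the decision about an agent uses only her own recommendation and the shared randomness, so it can be made online.

## 6 COST OF STRATEGIC WITHHOLDING

We next construct populations on which no policy does substantially better.

**Definition 3** (Hard Instance). An admissible instance is *$h$-hard* if $\mathrm{rec}(S)\le h$ for all $S$, and $S=\emptyset$ is the unique utility maximizer whenever $\theta>128h$.

Define
$$\rho_q(\alpha)=\begin{cases}\dfrac{(1-\alpha)^q}{1-(1-\alpha)^q}&\text{if }1\le q\le2\text{ and }(1-\alpha)^q\le\frac12,\\[2mm]1&\text{otherwise.}\end{cases}$$

**Theorem 2** (Populations That Force Withholding). *Let $p\in(0,1]$, $\alpha\in[0,1)$ and $\Delta\ge2$. There are $h$-hard instances in each of the following cases.*

*(a) $X=\ell_q$ with $1\le q\le2$, and $h=1024(1+\rho\ln\Delta)\Delta^{-\rho}$, where $\rho=\rho_q(\alpha)$. The statement for $q=2$ holds in every infinite-dimensional $X$.*

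*(b) $X$ does not embed coarsely into Hilbert space, and $h=512\ln(e\Delta)/\Delta$.*

*(c) $X=\ell_q^{2d}$ with $2<q\le\infty$ and $1-\alpha\ge500\Delta^6d^{1/q-1/2}$, and $h=512\ln(e\Delta)/\Delta$.*

*In all three cases the instance can be chosen to have limited attention and to remain hard at every smaller subsidy. In (a) and (b) it can instead be chosen to be a public forum.*

These instances need only a linear classifier. All their agents have the same cost $r$. Append two features of zero manipulation weight: an identifier, and a score equal to $-1$ at $x_i$ and $0$ at $z_i$. Approve nonnegative scores, charge $r$ per unit of score for recourse, and let agent $i$'s actionable set be $\{x_i,z_i\}$.

## 7 THE EFFECT OF SUBSIDIES

**Theorem 3** (Exact Exponent). *For all $p\in(0,1]$, $q\in[1,\infty]$, $\alpha\in[0,1)$ and $\Delta\ge2$, with $\rho=\rho_q(\alpha)$,*
$$c\,(1+\rho\ln\Delta)^{-3/2}\,\Delta^{-\rho}\ \le\ H_{\ell_q}(\alpha,\Delta)\ \le\ C\,(1+\rho\ln\Delta)\,\Delta^{-\rho}.$$

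**Theorem 4** (Subsidy Dichotomy). *Let $X$ be a nonzero normed space and $p\in(0,1]$.*

*(a) If $X$ embeds coarsely into Hilbert space, there is $C_X<\infty$ such that*
$$H_X(\alpha,\Delta)\ge c\,\Delta^{-C_X(1-\alpha)}\qquad\text{for all }\alpha<1,\ \Delta\ge2.$$

*(b) Otherwise,*
$$\frac1{4\Delta}\le H_X(\alpha,\Delta)\le\frac{512\ln(e\Delta)}{\Delta}\qquad\text{for all }\alpha<1,\ \Delta\ge2.$$

Both theorems remain true if $H_X$ is defined using only public forums, or only limited-attention instances.

There is no intermediate behavior. If one partial subsidy lowers the exponent at all, the exponent tends to zero at least linearly in $1-\alpha$. Otherwise a 99% subsidy has the same worst-case guarantee as no subsidy, up to a logarithmic factor. By Theorem 2(a), no infinite-dimensional norm has a better exponent than the Euclidean one.

For $q>2$ we also obtain the dependence on dimension. In $\ell_q^{2d}$, the identity map into Euclidean space lets us apply Theorem 1 with $\mu=(1-\alpha)(2d)^{1/2-1/q}$, once this is at most $1/\sqrt2$. Compare this with Theorem 2(c). For fixed large $\Delta$, subsidies begin to help when the agent's share $1-\alpha$ falls to order $d^{1/q-1/2}$.

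**Corollary 5** (Critical Subsidy). *Let $X=\ell_q$ and $\theta=\Delta^{-\beta}$ for a fixed $\beta\in(0,1)$. Put*
$$\alpha^*=1-\Big(\frac{\beta}{1+\beta}\Big)^{1/q}\ \text{ if }q\le2,\qquad \alpha^*=1\ \text{ if }q>2.$$
*Fix $\alpha\in[0,1)$ and let $\Delta$ be sufficiently large.*

*(a) If $\alpha>\alpha^*$, every utility maximizer on every admissible instance has recourse rate at least $\Delta^{-\rho_q(\alpha)-o(1)}$.*

*(b) If $\alpha<\alpha^*$, there is an admissible instance on which the unique utility maximizer serves nobody.*

*If instead $\theta\in(0,1)$ is fixed and $q\le2$, ruling out total withholding requires $1-\alpha=O_\theta((\ln\Delta)^{-1/q})$. This order also suffices when $\theta$ is below an absolute constant.*

A third party could also pay the system for each completed recourse, which raises $g_R$ and lowers $\theta$. Our bounds give the exchange rate between the two payments. At subsidy $\alpha$, guaranteeing some provision takes $1+g_R/g_M\approx\Delta^{\rho_q(\alpha)}$, up to logarithmic factors.

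## 8 CONCLUSION

When recommendations leak and the system re-optimizes, the geometry of manipulation costs determines what a subsidy can guarantee. We found the exact exponent for all $\ell_q$ costs and characterized the norms for which any partial subsidy improves it. These are worst-case results. The hard populations are large and high-dimensional, and a particular population may respond much better. The logarithmic gaps remain open, as does the exact exponent for other embeddable norms.

# Appendix

Besides standard concentration, symmetrization and contraction inequalities (Ledoux and Talagrand, 1991), we use four published results.

- **Schoenberg (1938).** For $1\le q\le2$, the kernel $\|u-v\|_q^q$ is a squared Hilbert distance. If $D$ is a squared Hilbert distance, so is $2(1-e^{-D})$.
- **Dvoretzky (1961).** Every infinite-dimensional normed space contains $\ell_2^m$ linearly, for every $m$, with distortion arbitrarily close to $1$.
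- **Nowak (2005).** A metric space embeds coarsely into Hilbert space if all its finite subsets do so with common functions $\omega_\pm$.
- **Borell's reverse hypercontractivity** (Mossel et al., 2006). Let $u$ be uniform in $\{\pm1\}^d$, and obtain $v$ by flipping each coordinate independently with probability $\delta\in(0,1/2)$. Then $\mathbb E f(u)g(v)\ge\|f\|_{2\delta}\|g\|_{2\delta}$ for $f,g\ge0$.

## A Proofs for Section 5

**Proof of Theorem 1.** Put
$$t=\sqrt{2\ln(4\Delta)},\quad \tau_0=t\sqrt\rho=K-1,\quad \tau_1=\tau_0+2/K\le2K,\quad w=\tfrac1{4K},\quad P=20K.$$
Toss the leak coins of all agents in advance. Fix $i$, and let $D=\|\hat x_i-\hat z_i\|$ and $e=(\hat x_i-\hat z_i)/D$. Write $G=\tau e+G^\perp$ with $G^\perp\perp e$. For $j\in N_i$ let $v_j=\hat z_j-\hat x_i$, with component $v_j^\perp$ orthogonal to $e$. Then
$$\langle G,\hat z_j-\hat z_i\rangle=\tau D+\langle G,v_j\rangle.$$

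Call $j$ *wild* if $|\langle G^\perp,v_j\rangle|>t\|v_j^\perp\|$. This has probability at most $2e^{-t^2/2}=1/(2\Delta)$. So the event $E$ that no wild $j\in N_i$ has a leaking coin has probability at least $1/2$. It is independent of $(\tau,V)$. If $j$ is not wild, Cauchy–Schwarz gives $|\langle G,v_j\rangle|\le\mu L_i\sqrt{\tau^2+t^2}$.

Call $\tau$ *good* if
$$\operatorname{dist}(\tau D,P\mathbb Z)\ge w+\mu L_i\sqrt{\tau^2+t^2}.$$
If $\tau$ is good and $i\in S$, then every $j\in S\cap N_i$ is wild. Given $G$ and the coins, $i\in S$ with probability $w/P$. Hence
$$\Pr[i\text{ takes recourse}]\ge\frac w{2P}\Pr[\tau\text{ is good}].$$

We claim that the good values in $[0,\tau_1]$ have total length at least $1/(2K)$. The increasing function $\tau\mapsto\mu\sqrt{\tau^2+t^2}$ on $[0,\infty)$ is $\mu$-Lipschitz and equals $\tau_0$ at $\tau_0$.

*Case $\tau_1D\le P/2$.* For $\tau\in[\tau_0+1/K,\tau_1]$ we have $\operatorname{dist}(\tau D,P\mathbb Z)=\tau D\ge\tau L_i$. Also
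$$\tau-\mu\sqrt{\tau^2+t^2}\ge(1-\mu)(\tau-\tau_0)\ge w.$$
Since $L_i\ge1$, this whole interval is good.

*Case $\tau_1D>P/2$.* On $[0,\tau_1]$ we have $w+\mu L_i\sqrt{\tau^2+t^2}\le w+2\tau_1\le P/4$. So $\tau$ is good whenever $\operatorname{dist}(\tau D,P\mathbb Z)\ge P/4$. This holds on half of each half-period, and complete half-periods cover at least half of $[0,\tau_1]$. The good length is at least $\tau_1/4\ge1/(2K)$.

Since $\tau_1^2/2\le\tau_0^2/2+4$, the Gaussian density on $[0,\tau_1]$ is at least $c(4\Delta)^{-\rho}$. The probability of recourse is thus at least $c\Delta^{-\rho}K^{-3}$. Finally, $K^2\le C(1+\rho\ln\Delta)$. ∎

## B Proofs for Section 6

Put $\lambda=1-\alpha$, $\Lambda=\ln(e\Delta)$ and $k=\lfloor\Delta/(2p)\rfloor$, so that $\Delta/4\le pk\le\Delta/2$. For $\rho\in(0,1]$ put
$$\gamma=1+1/\rho,\qquad\beta_0=(256\Lambda/\Delta)^\rho,\qquad\varepsilon_\rho=\beta_0^\gamma/4,\qquad h_\rho=2\beta_0.$$
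By concavity, $h_\rho\le512(1+\rho\ln\Delta)\Delta^{-\rho}$. If $\beta_0\ge1$, a one-agent instance is $h_\rho$-hard. We therefore assume $\beta_0<1$, which implies $\beta_0\ge256/\Delta$.

### B.1 From Templates to Hard Instances

For $R<1$, a *$(\gamma,\varepsilon,R)$-template* consists of a finite probability space $(\Omega,\nu)$ of types with full support, points $x_a,z_a\in X$ with $\|x_a-z_a\|\ge1$, and a kernel $Q:\Omega^2\to[0,\infty)$ such that:

1. $\mathbb E_bQ(a,b)\le1$ for every $a$;
2. $Q(a,b)=0$ whenever $\|x_a-z_b\|>R$;
3. $\mathbb E_{a,b}f(a)Q(a,b)f(b)\ge(\mathbb Ef)^\gamma-\varepsilon$ for every $f:\Omega\to[0,1]$.

Here $a$ and $b$ are independent with law $\nu$.

**Lemma 1** (Sparsification). *Given a $(\gamma,\varepsilon_\rho,R)$-template and large $n$, there are types $a(1),\dots,a(n)$ and sets $M_i\subseteq\{j:Q(a(i),a(j))>0\}$ with $|M_i|\le k$ such that*
$$\frac1n\sum_{i\in S}(1-p)^{|S\cap M_i|}\le h_\rho\qquad\text{for all }S\subseteq[n].\tag{4}$$

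*Proof.* Take $(\nu(a)+o(1))n$ agents of each type $a$. Each agent $i$ makes $k$ independent draws. A draw selects type $b$ with probability $\nu(b)Q(a(i),b)$, and then a uniform agent of that type. With the remaining probability it selects nobody. Let $M_i$ be the set selected by $i$. The expected total number of draws that repeat an earlier selection by the same agent is $O(1)$. So with probability $1-o(1)$ there are at most $\sqrt n$ of them.

Let $B\subseteq[n]$ have density $\beta\ge\beta_0$, and let $Y_B$ count the draws from $B$ into $B$. Apply property 3 to the fraction of each type that lies in $B$. For large $n$, uniformly in $B$,
$$\mathbb EY_B\ge\tfrac12kn\beta^\gamma\ge\tfrac12k|B|\beta_0^{1/\rho}\ge32\Lambda|B|/p.$$
By Chernoff's bound, $\Pr[Y_B<16\Lambda|B|/p]\le e^{-4\Lambda|B|}$. There are at most $(e/\beta_0)^m\le e^{\Lambda m}$ sets of each size $m\ge\beta_0n$. A union bound therefore gives an outcome in which every such $B$ satisfies
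$$\sum_{i\in B}|B\cap M_i|\ge16\Lambda|B|/p-\sqrt n>\Lambda|B|/p.$$

Given $S$, the set $B=\{i\in S:|S\cap M_i|\le\Lambda/p\}$ violates this inequality, so $|B|<\beta_0n$. Each other member of $S$ contributes at most $e^{-\Lambda}\le\beta_0$ to the sum in (4). ∎

**Lemma 2** (Realization). *Let $n\ge k$, and let sets $M_i$ of size at most $k$ satisfy (4). Suppose points $x_i,z_i\in X$ and $r>0$ satisfy*
$$\|x_i-z_i\|>r,\qquad\|x_i-z_j\|<\lambda r\quad(j\in M_i).\tag{5}$$
*Then there is a limited-attention instance that is $h_\rho$-hard at every subsidy up to $\alpha$. If also*
$$\|x_i-z_j\|>\lambda r\quad(j\notin M_i),\tag{6}$$
*then there is an $h_\rho$-hard public forum at subsidy $\alpha$.*

*Proof.* Rescale the points and $r$ so that all distances are below $1$, and set $r_i=r$.

We first build an expander. Let $M_i'$ consist of the images of $i$ under $k$ independent random permutations, and let $\Gamma(A)=\{i:M_i'\cap A\ne\emptyset\}$. For $1\le s\le n/k$ put $t=\lfloor ks/8\rfloor$. If $t<s$, every $A$ of size $s$ has $|\Gamma(A)|\ge s>t$. Otherwise, the probability that some such $A$ has $|\Gamma(A)|\le t$ is at most
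$$\binom ns\binom nt(t/n)^{ks}\le\big(e^2(t/n)^6\big)^t\le4^{-s}.$$
These probabilities sum to less than $1$, so we can fix permutations for which none of these events occurs. Passing to a subset of size $\lfloor n/k\rfloor$ when $A$ is larger, we get for all $A$
$$\frac{|\Gamma(A)|}n\ge\frac1{16}\min\Big\{1,\frac{k|A|}n\Big\}\ge\frac1{16}\Big(1-(1-k/n)^{|A|}\Big).$$

For limited attention take $O_i=M_i\cup M_i'$. Then $p|O_i|\le\Delta$, and $N_i\supseteq M_i$ at every subsidy up to $\alpha$. For a public forum, (5) and (6) give $N_i=M_i$. In either case the instance is admissible and $\mathrm{rec}(S)\le h_\rho$.

Let $S$ have density $\beta>0$, and let $A$ be its leaked subset. Each agent in $\Gamma(A)$ sees an affordable profile, so she takes recourse or manipulates. Taking expectations,
$$\mathrm{rec}(S)+\mathrm{manip}(S)\ge\tfrac1{16}(1-e^{-pk\beta})\ge\tfrac1{128}\min\{1,\Delta\beta\}.$$
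Also $\mathrm{rec}(S)\le\min\{h_\rho,\beta\}\le h_\rho\min\{1,\Delta\beta\}$. Therefore
$$U(S)\le(g_R+g_M)(h_\rho-\theta/128)\min\{1,\Delta\beta\}.$$
If $\theta>128h_\rho$, this is less than $U(\emptyset)=0$. ∎

### B.2 A Template in the Cube

To achieve (6), we need a template with no unusually close pairs.

**Lemma 3.** *Let $1\le q\le2$, $0<\zeta<\delta<1/2$ and $\varepsilon>0$. There is a $(1/\delta,\varepsilon,(\delta+\zeta)^{1/q})$-template in $\ell_q$ with $\|x_a-z_b\|^q\ge\delta-\zeta$ for all $a,b$.*

*Proof.* Write $\gamma=1/\delta$. Scale $\{\pm1\}^d$ so that $\|u-v\|^q$ is the fraction of coordinates in which $u$ and $v$ differ. Put $x_a=-a$, $z_a=a$, and
$$Q_0(a,b)=\big(2\delta^y(1-\delta)^{1-y}\big)^d,\qquad y=\|x_a-z_b\|^q.$$
This kernel is symmetric and has row means $1$. For $[0,1]$-valued $f,g$, reverse hypercontractivity gives $\mathbb Ef(a)Q_0(a,b)g(b)\ge(\mathbb Ef\,\mathbb Eg)^{\gamma/2}$.

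Let $I(y)=\ln2+y\ln y+(1-y)\ln(1-y)$, which is strictly decreasing on $(0,1/2)$. Choose $\xi\in(0,\zeta)$ and $J'$ with
$$J:=I(\delta)+\xi\ln\tfrac{1-\delta}\delta<J'<I(\delta-\zeta).$$
Let $Q=Q_0\mathbf 1[|y-\delta|\le\xi]$ and $N=\lceil e^{dJ'}\rceil$. Then $Q\le e^{dJ}=o(N)$ as $d\to\infty$. By the law of large numbers, uniformly in $f$ and $g$,
$$\mathbb Ef(a)Q(a,b)g(b)\ge(\mathbb Ef\,\mathbb Eg)^{\gamma/2}-o(1).\tag{7}$$
We show that (7) survives sampling. Fix a small $\kappa>0$. Bars denote averages.

*One sample.* Let $a_1,\dots,a_N$ be independent uniform points, and let $\pi$ be a fixed distribution on the cube. Let $\Phi$ be the class of functions $\varphi(a)=\mathbb E_{b\sim\pi}Q(a,b)g(b)$ with $0\le g\le1$. We claim that, with probability $1-o(1)$, for every $\varphi\in\Phi$ and $f\in[0,1-\kappa]^N$ there is a $[0,1]$-valued function $F$ on the cube with
$$\mathbb EF=\bar f,\qquad\mathbb EF\varphi\le\frac1N\sum_if_i\varphi(a_i)+o(1).\tag{8}$$

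Choose $\tau\ge0$ and $F$ of mean $\bar f$, with $F=1$ on $\{\varphi<\tau\}$ and $F=0$ on $\{\varphi>\tau\}$. Since $\Pr[\varphi\ge\tau]\ge\kappa$ and $\mathbb E\varphi\le1$, we have $\tau\le1/\kappa$. Moreover,
$$\mathbb EF\varphi=\tau\bar f-\mathbb E(\tau-\varphi)_+,\qquad\frac1N\sum_if_i\varphi(a_i)\ge\tau\bar f-\frac1N\sum_i(\tau-\varphi(a_i))_+.$$
It remains to bound the supremum, over $\varphi\in\Phi$ and $\tau\in[0,1/\kappa]$, of the empirical mean of $(\tau-\varphi)_+$ minus its true mean. This supremum is nonnegative. By symmetrization and contraction with random signs $s_i$, its expectation is at most
$$\frac2\kappa\,\mathbb E\Big|\frac1N\sum_is_i\Big|+2\,\mathbb E_{b\sim\pi}\mathbb E\Big|\frac1N\sum_is_iQ(a_i,b)\Big|\le\frac{2(\kappa^{-1}+e^{dJ/2})}{\sqrt N}=o(1).$$
Markov's inequality proves (8), with errors uniform in $\pi$.

*Two samples.* Let $b_1,\dots,b_N$ be a second independent sample. Apply (8) to the $a_i$, with $\pi$ the empirical law of the $b_j$. Then apply it to the $b_j$, with $\pi$ uniform, and use (7). With probability $1-o(1)$,
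$$\frac1{N^2}\sum_{i,j}f_iQ(a_i,b_j)g_j\ge(\bar f\bar g)^{\gamma/2}-o(1)\qquad\text{for all }f,g\in[0,1-\kappa]^N.$$

*The template.* Take a fixed number $m$ of independent samples of size $N$. For $f\in[0,1]^{mN}$, apply the last inequality to $(1-\kappa)f$ on each ordered pair of distinct samples. Since $\gamma/2\ge1$, Jensen's inequality gives
$$\frac1{(mN)^2}\sum_{i,j}f_iQ(a_i,a_j)f_j\ge(1-\kappa)^\gamma\bar f^\gamma-\frac1m-o(1).$$

Delete each index whose empirical row mean exceeds $1+\kappa$. Since $Q(a,a)=0$, that mean has conditional expectation at most $1$ and conditional variance at most $e^{dJ}/(mN)=o(1)$. Also delete each $i$ for which some $j$ has $\|x_{a_i}-z_{a_j}\|^q<\delta-\zeta$. This event has probability at most $mNe^{-dI(\delta-\zeta)}=o(1)$. So with probability $1-o(1)$, only an $o(1)$ fraction of indices is deleted.

Give the remaining indices the uniform distribution and the kernel $Q/(1+2\kappa)$. Properties 1 and 2 hold for large $d$. Extending $f$ by zero gives property 3, once $\kappa$ is small, $m$ is large, and then $d$ is large. ∎

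### B.3 A Template from Any Failure of Embeddability

For $\lambda_0\in(0,1)$, call a pair of points *near* if their distance is at most $\lambda_0$, and *far* if it is at least $1$. Let $\sigma_X(\lambda_0)$ be the infimum of the $s>0$ with the following property: every finite subset of $X$ maps into Hilbert space with squared distances at most $s$ on near pairs and at least $1$ on far pairs. The function $\sigma_X$ is nondecreasing. Mapping onto a simplex shows that $\sigma_X\le1$.

**Lemma 4** (Smoothing). *Let $\varepsilon,R\in(0,1)$. If $\sigma_X(\lambda_0)>16\lambda_0/(\varepsilon^3R)$ for some $\lambda_0$, then $X$ contains a $(2,\varepsilon,R)$-template.*

The exponent $2$ is the one that uniformly random conflicts would give.

*Proof.* Put $s=16\lambda_0/(\varepsilon^3R)$ and $t=4/(s\varepsilon^2)$.

*Step 1: a Poincaré inequality.* Since $s<\sigma_X(\lambda_0)$, there is a finite $F\subseteq X$, containing a far pair, on which every squared Hilbert distance $D$ satisfies $\max_{\rm near}D\ge s\min_{\rm far}D$. Consider the vectors $(D(e)-sD(e'))$, indexed by a near pair $e$ and a far pair $e'$. They form a convex cone that misses the open negative orthant. Separate the two sets and take marginals of the separating probability vector. This gives distributions $\eta$ on near pairs and $\nu$ on far pairs such that
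$$\mathcal E(f):=\mathbb E_{(u,v)\sim\eta}(f(u)-f(v))^2\ \ge\ s\,\mathbb E_{(x,z)\sim\nu}(f(x)-f(z))^2\tag{9}$$
for all $f:F\to\mathbb R$. Symmetrize $\nu$ and call its marginal $\pi$.

View the support of $\eta$ as a graph on $F$, and discard the components that miss the support of $\pi$. Extending functions by zero shows that (9) persists. The measure $\eta$ now has mass at most $1$.

*Step 2: a Markov kernel.* Let $L$ be the symmetric matrix with $f^\top Lf=\mathcal E(f)$, and let $\Pi=\operatorname{diag}(\pi)$. Every component meets the support of $\pi$, so $\Pi+tL$ is positive definite. Define
$$T=(\Pi+tL)^{-1}\Pi.$$
Then $Tf$ is the unique minimizer of $\mathbb E_\pi(g-f)^2+t\mathcal E(g)$ over $g$. If $f\ge0$, replacing $g$ by $|g|$ does not increase this objective, so $Tf\ge0$. Also $T\mathbf 1=\mathbf 1$. Thus $T$ is a stochastic matrix, and $T(u,y)=0$ whenever $\pi(y)=0$.

The matrix $\Pi T$ is symmetric and positive semidefinite. Splitting $f$ into its mean and the remainder gives
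$$\mathbb E_\pi[f\cdot Tf]\ge(\mathbb E_\pi f)^2.\tag{10}$$
For $0\le f\le1$, comparison with $g=0$ gives $t\mathcal E(Tf)\le1$. By (9),
$$\mathbb E_\nu|Tf(x)-Tf(z)|\le(st)^{-1/2}=\varepsilon/2.\tag{11}$$

*Step 3: the kernel moves points only a short distance.* Fix $y$, and put $g_y=T(\cdot,y)$ and $d_y=\|\cdot-y\|$. We have $\Pi(g_y-\mathbf 1_y)=-tLg_y$. Take the inner product with $d_y$. This function vanishes at $y$ and changes by at most $\lambda_0$ across a near pair, so
$$\sum_x\pi(x)T(x,y)\|x-y\|=-t\,d_y^\top Lg_y\le t\lambda_0\,\mathbb E_\eta|T(u,y)-T(v,y)|.$$
Summing over $y$ yields
$$\sum_{x,y}\pi(x)T(x,y)\|x-y\|\le2t\lambda_0=\varepsilon R/2.\tag{12}$$

*Step 4: the template.* The types are the pairs $a=(x_a,z_a)$ in the support of $\nu$, with law $\nu$. The kernel $Q_0(a,b)=T(x_a,z_b)/\pi(z_b)$ has row means $1$. Given $f:\Omega\to[0,1]$, let $\tilde f(z)=\mathbb E[f(a)\mid z_a=z]$, extended by zero off the support of $\pi$. By (11) and then (10),
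$$\mathbb Ef(a)Q_0(a,b)f(b)=\mathbb Ef(a)\,T\tilde f(x_a)\ge\mathbb E_\pi[\tilde f\cdot T\tilde f]-\frac\varepsilon2\ge(\mathbb Ef)^2-\frac\varepsilon2.$$
Let $Q=Q_0\mathbf 1[\|x_a-z_b\|\le R]$. By (12) and Markov's inequality, the truncation removes mass at most $\varepsilon/2$. ∎

The next lemma is standard, and we include its short proof.

**Lemma 5.** *$X$ embeds coarsely into Hilbert space if and only if $\inf_{\lambda_0}\sigma_X(\lambda_0)=0$.*

*Proof.* Given a coarse embedding $\psi$, the map $u\mapsto\psi(u/\lambda_0)/\omega_-(1/\lambda_0)$ shows that $\sigma_X(\lambda_0)\le(\omega_+(1)/\omega_-(1/\lambda_0))^2$ for small $\lambda_0$. This tends to $0$.

Conversely, choose $\lambda_m$ with $\sigma_X(\lambda_m)<2^{-m}$, and let $F$ be finite. By rescaling, $F$ carries a squared Hilbert distance $D_m$ that is at most $2^{-m}$ when $\|u-v\|\le m$, and at least $1$ when $\|u-v\|\ge m/\lambda_m$. Then $D=\sum_{m\ge1}2(1-e^{-D_m})$ is a squared Hilbert distance with
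$$\#\{m:m/\lambda_m\le\|u-v\|\}\le D(u,v)\le2\|u-v\|+2.$$
These bounds do not depend on $F$, so Nowak's theorem applies. ∎

### B.4 Proof of Theorem 2

In each case we apply Lemma 1 to a template, and write $x_i,z_i$ for the points of type $a(i)$.

**(a)** Choose $\delta<\min\{\lambda^q,1/2\}$ so close to this minimum that $\rho=\delta/(1-\delta)$ satisfies $\Delta^{-\rho}\le2\Delta^{-\rho_q(\alpha)}$. Then $\gamma=1/\delta$, and $h_\rho$ is at most the stated $h$. Choose $\zeta\in(0,\delta)$ with $\delta+2k\zeta<\lambda^q$, and use Lemma 3 with $\varepsilon=\varepsilon_\rho$.

Let $e_i,e_i'$ be $2n$ new coordinate vectors, and let $s=(2\zeta)^{1/q}$. Define
$$z_j'=z_j+se_j,\qquad x_i'=x_i+s\sum_{l\in M_i}e_l+s(k-|M_i|)^{1/q}e_i'.$$
This increases $\|x_i-z_j\|^q$ by $2\zeta(k-1)$ if $j\in M_i$, and by $2\zeta(k+1)$ otherwise. Hence
$$\|x_i'-z_j'\|^q\le\delta+(2k-1)\zeta\quad(j\in M_i),\qquad\|x_i'-z_j'\|^q\ge\delta+(2k+1)\zeta\quad(j\notin M_i).$$
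Define $r$ by $(\lambda r)^q=\delta+2k\zeta$. Then $r<1\le\|x_i'-z_i'\|$, so (5) and (6) hold and Lemma 2 applies. These are finitely many strict inequalities. For $q=2$, Dvoretzky's theorem transfers them to any infinite-dimensional $X$.

**(b)** By Lemma 5, $\inf\sigma_X>0$. Put $s=\lambda/2$ and $R=s/(4k)$. For small $\lambda_0$, Lemma 4 gives a $(2,\varepsilon_1,R)$-template. It remains to perturb the points so that (6) also holds.

Finite-dimensional spaces embed into Hilbert space, so $X$ is infinite-dimensional. Choose $u_1,\dots,u_m\in X$ with $|y|_2\le\|\sum_ly_lu_l\|\le2|y|_2$ for all $y\in\mathbb R^m$. Let $G$ be a standard Gaussian combination of these vectors, normalized so that $\mathbb E\|G\|=1$. For $v\in X$ and $\kappa\ge0$, symmetry and convexity give
$$\max\{\|v\|,\kappa\}\le\mathbb E\|v+\kappa G\|\le\|v\|+\kappa.$$
As a function of the Gaussian coefficients, $\|v+\kappa G\|$ is $O(\kappa/\sqrt m)$-Lipschitz. Its variance is therefore $O(\kappa^2/m)$.

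Take independent copies $G_1,\dots,G_n$ of $G$, and define
$$z_j'=z_j+sG_j,\qquad x_i'=x_i+\frac sk\sum_{l\in M_i}G_l.$$
Then $x_i'-z_j'$ has the law of $x_i-z_j+s\kappa_{ij}G$, where
$$\kappa_{ij}^2=1+\frac{|M_i|}{k^2}-\frac2k\mathbf 1[j\in M_i].$$
If $j\in M_i$, then $\kappa_{ij}\le1-1/(2k)$, and the expected distance is at most $s(1-1/(4k))$. If $j\notin M_i$, it is at least $s$. If $j=i$, it is at least $1$.

For large $m$, some outcome puts all $n^2$ distances within $s/(16k)$ of their means. Then (5) and (6) hold with $\lambda r=s(1-1/(8k))$, for which $r<1/2$. Apply Lemma 2.

**(c)** Let $m=\lfloor\sqrt d\rfloor$. Map $u\in\mathbb Z_{2m}^d$ to $(\cos(\pi u_j/m),\sin(\pi u_j/m))_{j\le d}\in\ell_q^{2d}$. Let $u$ and $j$ be uniform, and let $\xi$ have independent coordinates equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. The images of $u$ and $u+me_j$ are at distance at least $1$. The images of $u$ and $u+\xi$ are at distance at most $\lambda_0=2\pi d^{1/q-1/2}$.

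For a character $\chi$ with angles $\phi_j$, put $y=\sum_j\sin^2(\phi_j/2)$. Then
$$\mathbb E|\chi(u+me_j)-\chi(u)|^2=\frac4d\sum_j\sin^2\frac{m\phi_j}2\le4\min\{1,y\},$$
$$\mathbb E|\chi(u+\xi)-\chi(u)|^2=2\Big(1-\prod_j\cos^2\frac{\phi_j}2\Big)\ge\min\{1,y\}.$$
By Parseval's identity, the first expectation is at most four times the second for every Hilbert-valued map. Thus, whenever $\lambda_0<1$,
$$\sigma_{\ell_q^{2d}}(\lambda_0)\ge1/4.\tag{13}$$

Put $R=450\Delta^6d^{1/q-1/2}$, so that $\lambda_0<R<\lambda$. Since $\varepsilon_1\ge\Delta^{-2}$, we have $16\lambda_0/(\varepsilon_1^3R)\le32\pi/450<1/4$. Lemma 4 gives a $(2,\varepsilon_1,R)$-template, and (5) holds for any $r\in(R/\lambda,1)$. Apply Lemma 2. ∎

## C Proofs for Section 7

Keep $\lambda=1-\alpha$. To apply Theorem 1, we first divide all points and costs by $\min_ir_i$. This leaves the sets $N_i$ unchanged and puts every $r_i$ in $[1,2]$.

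**Proof of Theorem 3.** If $\rho=1$, the lower bound follows from (3). Otherwise $q\le2$ and $\lambda^q<1/2$. Schoenberg's embedding then satisfies the hypotheses of Theorem 1 with $L_i=r_i^{q/2}$ and $\mu^2=\lambda^q$.

For $q\le2$, the upper bound is Theorem 2(a). For $q>2$, letting $d\to\infty$ in (13) shows that $\sigma_{\ell_q}\ge1/4$ everywhere. Lemma 5 and Theorem 2(b) then apply. ∎

**Proof of Theorem 4.** Part (b) follows from (3) and Theorem 2(b).

For (a), note first that Theorem 1 applies with $L_i=1$ whenever $\lambda<1/2$ and $\sigma_X(2\lambda)<\mu^2\le1/2$. Indeed, each agent is at distance at least $1$ from her target and at most $2\lambda$ from each tempting profile. By Lemma 5, some $\alpha<1$ allows $\mu^2=1/4$. For this $\alpha$,
$$H_X(\alpha,\Delta)\ge\Delta^{-1/3-o(1)}.$$

Suppose $\sigma_X(\lambda_0)/\lambda_0$ were unbounded. For every large $\Delta$, Lemma 4 would give a $(2,\varepsilon_1,\lambda/2)$-template. Lemmas 1 and 2, with $r=3/4$, would give $H_X(\alpha,\Delta)\le512\ln(e\Delta)/\Delta$, a contradiction. So there is $A\ge1$ with $\sigma_X(\lambda_0)\le A\lambda_0$ for all $\lambda_0$.

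Now let $\alpha<1$ be arbitrary. If $3A\lambda\le1/2$, take $\mu^2=3A\lambda$, so that $\rho\le6A\lambda$. Since $1+\rho\ln\Delta\le\Delta^\rho$, Theorem 1 gives
$$H_X(\alpha,\Delta)\ge c\,\Delta^{-5\rho/2}\ge c\,\Delta^{-15A\lambda}.$$
If $3A\lambda>1/2$, the final bound follows from (3). Take $C_X=15A$. ∎

**Proof of Corollary 5.** If $\alpha>\alpha^*$, then $\rho_q(\alpha)<\beta$. Theorem 3 gives $\theta=o(H_{\ell_q})$, and (a) follows from (2). If $\alpha<\alpha^*$, then $\rho_q(\alpha)>\beta$. The hard instances used for Theorem 3 have $128h<\theta$ for large $\Delta$, which proves (b).

For fixed $\theta$ and $q\le2$, put $y=\rho_q(\alpha)\ln\Delta$, and note that $\lambda^q\le\rho_q(\alpha)\le2\lambda^q$. Theorem 2(a) gives an instance with total withholding once $2^{17}(1+y)e^{-y}<\theta$. Ruling this out requires $y=O_\theta(1)$, that is, $\lambda=O_\theta((\ln\Delta)^{-1/q})$. Conversely, if $\lambda\le(2\ln\Delta)^{-1/q}$, then $y\le1$, and Theorem 3 bounds $H_{\ell_q}$ below by an absolute constant. For any smaller $\theta$, (2) gives a positive recourse rate. ∎
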